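# Case-Control Adjustment from a Contingency Table — Sign Reversal and Minimax Rates for Independent Auxiliary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

HIV recency status can be modeled by combining an unlabeled survey with a published table of labeled counts. Such tables oversample recent infections. Sheng, Li, Bao and Li (2023) correct for this by recalibrating the intercept to an external prevalence estimate, so that its error $\delta$ never reaches the slopes. In this article, we ask whether that separation can be kept when the table is sampled on the outcome. We consider a discrete table covariate, unknown sampling rates for cells and outcomes, and $d$ bounded auxiliary covariates that are absent from the table and independent of the table covariate. For one unbalanced binary auxiliary covariate and at least seven cells, we give a sampling ratio at which the intercept-adjusted model fits exactly and its estimate converges to the negative of the true coefficient. For a table of size $m$, every estimator of the auxiliary coefficients has worst-case error at least of order

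$$m^{-1/(4d+2)}+\min\{\delta,\;m^{-1/(4d+6)}\}.$$

We attain this rate for generic covariate distributions, given at least $2d+4$ cells, auxiliary coefficients in a small fixed ball, and a survey size at least proportional to $m$. An unknown prevalence then has the same effect on the rate as one more auxiliary covariate. For an unbalanced binary covariate, the corresponding rate is $m^{-1/6}+\delta$.

## 1. Introduction

Estimates of HIV incidence depend on knowing which infections are recent. National surveys record biomarkers and many other covariates, but not the time of infection. Cohort studies do know the time of infection, but their published results usually amount to counts in a few biomarker categories. Sheng et al. (2023) connect the two sources with a logistic regression. They average the individual probabilities over the survey participants in each table cell and fit these averages to the table counts. Their regression may include *auxiliary covariates*, such as self-reported HIV status, which never appear together with a label.

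The tables contain a much larger share of recent infections than the population does. With individual-level data, this kind of oversampling changes only the intercept of a logistic regression (Prentice and Pyke, 1979). Sheng et al. proceed in the same way: they estimate the slopes first, and then adjust the intercept to an external estimate of $P(Y=1)$, which we call the prevalence. In their Theorems 1 and 2, the error of this estimate affects the intercept alone. These theorems assume that the table and the survey have the same covariate distribution within each cell. When an auxiliary covariate has an effect, selection on the outcome violates that assumption, however narrow the cells are.

Related difficulties are known for random effects models, where ignoring the sampling scheme can bias the estimates (Neuhaus and Jewell, 1990; McCullagh, 2008). Sign changes have also been shown for a logistic regression that ignores zero-inflation (Tomo, Eguchi and Yoneoka, 2026). In the other direction, information on the covariate distribution can identify the intercept from case-control data (Chatterjee and Carroll, 2005; Quan et al., 2024; Shi et al., 2024). In those studies all covariates are observed with the label, so the slopes are identified from the start. Evans et al. (2021) allow covariates that are never labeled and obtain root-$n$ estimators, assuming nonsingular estimating equations and selection that depends only on the shared covariates. To our knowledge, no minimax rate is available when a covariate is never labeled and the labels are sampled on the outcome.

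In this article, we take cells of zero width and bounded auxiliary covariates that are independent of the table covariate, so that neither discretization nor confounding plays a role. We first show that the intercept adjustment can reverse a coefficient while fitting the table exactly. We then bound from below the effect of the prevalence error on any estimator of the auxiliary coefficients. The bound is sharp for generic covariate distributions when the table has enough cells, the auxiliary coefficients lie in a small ball, and the survey is large enough.

Our bounds belong to the theory of singular models, in which rates are decided by how many moments two alternatives can share (Rotnitzky et al., 2000; Heinrich and Kahn, 2018; Wu and Yang, 2020). Yang and Wu (2026) give a result of this type for logistic regression with measurement error. Recovering a coefficient vector from the distribution of a projection is also the subject of unlinked regression (Balabdaoui, Slawski and Steffani, 2025). The new step here is to identify the moments that survive outcome-dependent sampling. They are the central moments of the density in the classical Markov–Krein representation (Aronszajn and Donoghue, 1956; Kerov, 1998).

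Section 2 gives the model and the results, Section 3 gives a numerical example, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Logistic regression with an outcome-dependent contingency table

We first describe the data sources. We then study the intercept-adjusted estimator, give a lower bound for all estimators, and propose an estimator that attains it. Throughout, $\sigma(u)=1/(1+e^{-u})$ and $|\cdot|$ is the Euclidean norm.

### 2.1 Statistical models for the data sources

#### 2.1.1 Model for the primary dataset

The table covariate $T$ takes values $t_1<\dots<t_K$ with positive probabilities, and each value is one cell. The auxiliary covariates are $U\in\mathbb R^d$. In the population,

$$P(Y=1\mid T,U)=\sigma(a+bT+\gamma^{\top}U). \tag{1}$$

The primary dataset, or survey, consists of $n$ independent copies of $(T,U)$. We impose the following condition.

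**U1.** $U$ is independent of $T$, $EU=0$, $EUU^{\top}=I_d$, and $|U|\le M$ for a constant $M$.

After a linear change of coefficients, U1 also covers covariates that are linear in $T$ plus an independent bounded residual. Write

$$\mu_j(\gamma)=E(\gamma^{\top}U)^j,\qquad L_\gamma(u)=\operatorname{logit}E\,\sigma(u+\gamma^{\top}U).$$

#### 2.1.2 Model for the table and the external estimate

An individual in cell $k$ enters the table with probability proportional to $s_ke^{\alpha Y}$. The sampling ratio $e^\alpha$ and the cell rates $s_k>0$ are unknown. The table counts $m$ independent selected individuals by $(T,Y)$ and is independent of the survey. By Bayes' rule, the log odds of $Y=1$ in cell $k$ are

$$\ell_k(\theta)=\alpha+L_\gamma(a+bt_k),\qquad \theta=(\alpha,a,b,\gamma). \tag{2}$$

Unknown cell rates allow the marginal distribution of $T$ in the table to be arbitrary, as in Sheng et al. We therefore fix the cell probabilities $\omega_k>0$ of the table, which are compatible with every $\theta$.

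The prevalence is $\pi(\theta)=E\,\sigma(a+bT+\gamma^{\top}U)$. The external estimate is a number $\hat\pi\in[0,1]$ with $|\hat\pi-\pi(\theta)|\le\delta$, where $\delta\in[0,1]$ is given. Taking $\delta=1$ means that there is no external information.

**Remark.** The assumptions of Sheng et al. lead to log odds of the form

$$L_{\gamma'}(a'+b't_k), \tag{3}$$

with the oversampling absorbed into $a'$. In (2), the offset lies outside $L_\gamma$. The difference arises because selection tilts the distribution of $U$ in cell $k$ by the factor $1+(e^\alpha-1)\sigma(a+bt_k+\gamma^{\top}U)$. Our results concern the extension of their theorems to (2).

### 2.2 Limits of the intercept adjustment

Let $\hat q_k(a,b,\gamma)$ be the average of $\sigma(a+bt_k+\gamma^{\top}U_i)$ over the survey participants in cell $k$. Averages over empty cells are set to $1/2$. The *intercept-adjusted estimator* of Sheng et al. maximizes the binomial likelihood of the table with success probabilities $\hat q_k$. Its final calibration changes only the intercept.

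On a compact search set, the log likelihood divided by $m$ converges uniformly in probability as $m,n\to\infty$. The maximizer therefore approaches the set of maximizers of the expected log likelihood of (3). We call the last component $\gamma^\dagger$ of any such maximizer a *limiting value*.

**Theorem 1.** *Let $Z\sim\mathrm{Bernoulli}(w)$ be independent of $T$, with $0<w<1$ and $w\ne1/2$. Suppose $P(Y=1\mid T,Z)=\sigma(a_0+bT+gZ)$ with $b\ne0$ and $g\neq0$, and put*

$$r=\log\frac{w+(1-w)e^g}{1-w+we^g}.$$

*(a) For every $K$ and $\alpha$, the parameters $(\alpha,\,a_0,\,b,\,g)$ and $(\alpha-2r,\;a_0+g+r,\;b,\;-g)$ give the same distribution to the table and the survey.*

*(b) If $\alpha=2r$, the data follow model (3) exactly, with coefficients $(a_0+g+r,\,b,\,-g)$ on $(1,T,Z)$. If also $K\ge7$, no other coefficients fit exactly. The intercept-adjusted estimator of $g$, computed on any compact set containing this point, then converges in probability to $-g$.*

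The proof is given in Appendix A2.

In part (b), the data have a distribution that belongs to the fitted model, so no goodness-of-fit test can reveal the error. Theorem 1 uses one particular sampling ratio. The next theorem describes the limit for a range of ratios and any distribution of $U$, when the effects are small.

Let $v_k=a+\alpha+bt_k$. Regress $\sigma(v_k-\alpha)$ on $1$, $t_k$ and $\sigma(v_k)$ by least squares with weights $\omega_k\sigma'(v_k)$, and let $\kappa$ be the coefficient of $\sigma(v_k)$. For $K\ge4$ and $b\neq0$, this coefficient is well defined by Lemma 1 in the Appendix, and $\kappa\to1$ as $\alpha\to0$.

**Theorem 2.** *Assume U1 and $K\ge4$. Fix $a$, $b\ne0$ and $\alpha$ such that $1<e^\alpha<7+4\sqrt3\approx13.9$. Let the search set be a compact neighborhood of $(a+\alpha,b)$ times the ball $\{|\gamma'|\le\rho_0\}$, where $\rho_0$ is a sufficiently small constant. Then, as $\gamma\to0$ through nonzero values, the limiting values satisfy*

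$$|\gamma^\dagger|^2/|\gamma|^2\to\max(\kappa,0).$$

*If $\kappa>0$, they also satisfy*

$$\mu_3\big(\gamma^\dagger/|\gamma^\dagger|\big)\to\min_{|e|=1}\mu_3(e).$$

The proof is given in Appendix A3.

Neither conclusion involves the direction of the true $\gamma$. The estimator either loses the effect or assigns it to the direction in which $U$ is most negatively skewed. For example, let $\kappa>0$ and let the only auxiliary covariate be a binary attribute held by a minority. Every sufficiently small nonzero effect of that attribute is then estimated as negative in the limit.

### 2.3 A lower bound for all estimators

Fix $H\ge1$ and $\rho_0>0$, and let

$$\Theta=\{\theta:\ |\alpha|\le H,\ |a|\le H,\ 1/H\le|b|\le H,\ |\gamma|\le\rho_0\}.$$

The minimax risk is

$$\mathcal R(m,n,\delta)=\inf_{\hat\gamma}\ \sup_{\theta\in\Theta,\ |\hat\pi-\pi(\theta)|\le\delta}E_\theta|\hat\gamma-\gamma|.$$

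The estimator may use both datasets, $\hat\pi$, $\delta$, and even the exact distribution of $(T,U)$. The constants $c,C>0$ below may depend on that distribution and on $\omega$, $H$ and $\rho_0$, but not on $m$, $n$ or $\delta$.

**Theorem 3.** *Under U1, for every $K$, $\rho_0$, $m$, $n$ and $\delta$,*

$$\mathcal R(m,n,\delta)\ge c\left[m^{-1/(4d+2)}+\min\{\delta,\ m^{-1/(4d+6)}\}\right]. \tag{4}$$

*If $U$ is the standardized version of the binary covariate in Theorem 1, then $\mathcal R(m,n,\delta)\ge c\,(m^{-1/6}+\delta)$.*

The proof is given in Appendix A4.

The first term of (4) is present without any oversampling. The second term is the cost of not knowing the sampling ratio. In the binary case, this cost remains as $m,n\to\infty$.

### 2.4 Proposed estimator and its rate

We keep the offset outside the cell average, and we use the external estimate while fitting the slopes. Let $\bar y_k$ be the observed proportion of $Y=1$ in cell $k$. Let $\pi_n(\theta)$ be the survey average of the probabilities (1). Define $\hat\theta$ as a measurable minimizer over $\Theta$ of

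$$J(\theta)=\max_k\big|\bar y_k-\sigma\{\alpha+\operatorname{logit}\hat q_k(a,b,\gamma)\}\big|+\big(|\pi_n(\theta)-\hat\pi|-\delta\big)_+ . \tag{5}$$

The conditions for the upper bound use the Boolean cumulants $B_j(\gamma)$ of $\gamma^{\top}U$ (Speicher and Woroudi, 1997), defined by

$$\sum_{j\ge1}B_j(\gamma)y^j=1-\Big\{\sum_{j\ge0}\mu_j(\gamma)y^j\Big\}^{-1}.$$

Each $B_j$ is a homogeneous polynomial of degree $j$ in $\gamma$, and equals $\mu_j$ plus a polynomial in lower moments. In particular, $B_1=0$, $B_2=|\gamma|^2$ and $B_3=\mu_3$. For a unit vector $e$, put

$$\chi_j(e)=\sum_{i=0}^j\binom ji\{-\mu_3(e)\}^{j-i}B_{i+2}(e).$$

A smooth map on the unit sphere is an *embedding* if it is one-to-one and its derivative is one-to-one on every tangent space.

**U2.** The map $e\mapsto(\mu_3(e),\dots,\mu_{2d+1}(e))$ is an embedding of the unit sphere.

**U3.** The map $e\mapsto(\chi_2(e),\dots,\chi_{2d+1}(e))$ is an embedding of the unit sphere.

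**Remark.** For $d=1$, U2 says $EU^3\ne0$, and U3 says $EU^5-3EU^3EU^4+2(EU^3)^3+EU^3\ne0$. An unbalanced binary covariate satisfies U2 but not U3. Both conditions are generic in every dimension. They hold on an open dense set, in total variation, of the standardized distributions on a ball of radius $M\ge\sqrt{d+2}$ (Appendix A6).

**Theorem 4.** *Assume U1 and $K\ge2d+4$. Let $\rho_0$ be a sufficiently small constant, and put $N=\min(m,n)$. The following bounds hold for all $\theta\in\Theta$ and all $\hat\pi$ with $|\hat\pi-\pi(\theta)|\le\delta$.*

*(a) Under U2, $E_\theta|\hat\gamma-\gamma|\le C\,(N^{-1/(4d+2)}+\delta)$.*

*(b) Under U3, $E_\theta|\hat\gamma-\gamma|\le CN^{-1/(4d+6)}$. Moreover, if $\gamma\ne0$,*

$$E_\theta\big(|\hat a-a|+|\hat b-b|+|\hat\gamma-\gamma|\big)\le CN^{-1/2}|\gamma|^{-(2d+2)}.$$

*Consequently, if $n/m$ is bounded below, the lower bound (4) is sharp up to constants under U2 and U3. For the binary covariate of Theorem 1, the minimax risk is then of order $m^{-1/6}+\delta$.*

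The proof is given in Appendix A5.

Under the conditions for sharpness, there are three regimes.

| Error of the external estimate | Minimax rate for $\gamma$ |
|---|---|
| $\delta\le m^{-1/(4d+2)}$ | $m^{-1/(4d+2)}$ |
| $m^{-1/(4d+2)}\le\delta\le m^{-1/(4d+6)}$ | $\delta$ |
| $\delta\ge m^{-1/(4d+6)}$ | $m^{-1/(4d+6)}$ |

The last rate is the first rate with $d$ replaced by $d+1$. These are worst-case rates. Under U3, part (b) gives root-$N$ estimation at each fixed $\gamma\neq0$ without any external estimate, with a constant that grows as $\gamma\to0$.

## 3. A numerical example

Suppose 30% of the population has an attribute $Z$ that triples the odds of recent infection. Then $w=0.3$, $e^g=3$ and $e^r=2.4/1.6=1.5$. By Theorem 1, oversampling recent infections by a factor of $2.25$ produces a table that model (3) fits exactly with odds ratio $1/3$. Table 1 shows the agreement at four values of the baseline odds $x=e^{a_0+bt}$.

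| $x$ | True proportion of $Y=1$ in the table (odds ratio 3) | Model (3) with baseline odds $4.5x$ (odds ratio 1/3) |
|---|---|---|
| 0.01 | 0.0346 | 0.0346 |
| 0.1 | 0.2564 | 0.2564 |
| 1 | 0.7527 | 0.7527 |
| 10 | 0.9660 | 0.9660 |

**Table 1.** Cell proportions under the true model and the reversed model.

This amount of oversampling is realistic. The two tables of Sheng et al. have case-to-control ratios $994/3739$ and $627/873$, and their population prevalence is $0.126$. The corresponding crude oversampling factors are $1.84$ and $4.98$.

## 4. Discussion

In an ordinary case-control study, the prevalence is needed only for the intercept. When the labels are published as a table that omits a covariate, the prevalence can also decide the sign of a slope. For independent auxiliary covariates, we have shown that this dependence cannot be removed by a better estimator, and we have found its exact order under the conditions of Theorem 4. The practical change is small: fit the table with the offset outside the cell average, as in (2), and impose the prevalence constraint during the fit.

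The results have three limitations. First, they assume U1 and cells of zero width. The Malawi analysis has wide cells, and self-reported status is associated with the biomarkers, so we do not claim that any published coefficient has the wrong sign. Second, the $\delta$ term in Theorem 3 relies on unknown cell rates $s_k$. If these rates are known to be equal, the survey distribution of $T$ is a mixture of its case and control distributions, which identifies the prevalence as in Quan et al. (2024). Third, Theorems 2 and 4 concern auxiliary coefficients in a small ball, and our bounds match only when $n$ is at least of order $m$. Theorems 1 and 3 do not need these last restrictions.

## Appendix

### A1. Two lemmas

Put $\psi_\tau(v)=\{\sigma(v+\tau)-\sigma(v)\}/\tau$ for $\tau\ne0$, and $\psi_0=\sigma'$.

**Lemma 1.** *(a) For $j\ge0$, a nontrivial linear combination of $1,v,\sigma(v),\sigma'(v),\dots,\sigma^{(2j+1)}(v)$ has at most $2j+3$ real zeros.*

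*(b) A nontrivial linear combination of $1,v,\sigma(v),\psi_\tau(v)$ has at most five real zeros. It has at most three if $e^{|\tau|}<7+4\sqrt3$.*

*Proof.* (a) The derivative $\sigma^{(i)}$ is a polynomial of exact degree $i+1$ in $x=\sigma(v)$. The combination is therefore $P(x)+c_0v$, with $\deg P\le2j+2$ and $(P,c_0)\ne0$. The claim is immediate if $c_0=0$. Otherwise the derivative in $v$ is $c_0+x(1-x)P'(x)$. This polynomial has degree at most $2j+3$ and takes the same nonzero value at $0$ and $1$. Its number of zeros in $(0,1)$, counted with multiplicity, is even and so at most $2j+2$. Rolle's theorem gives the claim.

(b) The case $\tau=0$ follows from (a). For $\tau\neq0$, translate $v$ so that the span is that of $1$, $v$ and $\sigma(v\pm\tau/2)$. Put $x=e^v$, $y=e^{\tau/2}$ and $z=\cosh(\tau/2)$. The derivative of the combination, multiplied by $(x+y)^2(x+1/y)^2$, has the form

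$$P(x)=c_0(x^2+2zx+1)^2+c_1x(x+y)^2+c_2x(x+1/y)^2.$$

This polynomial is zero only if $c_0=c_1=c_2=0$, in which case the combination is a nonzero constant. Otherwise Rolle's theorem gives at most five zeros.

Suppose the combination has at least four zeros. Then $P$ has three distinct positive roots. This is impossible if $c_0=0$, so we may take $c_0=1$ and write $P=x^4-e_1x^3+e_2x^2-e_3x+1$. The roots have product one, so the fourth root is also positive. The arithmetic–geometric mean inequality gives $e_1,e_3\ge4$ and $e_2\ge6$. Comparing coefficients gives

$$ze_2+e_1+e_3=4z^3-6z.$$

Hence $4z^3-12z-8=4(z-2)(z+1)^2\ge0$. Thus $z\ge2$, which means $e^{|\tau|}\ge7+4\sqrt3$. ∎

The next lemma adapts the Markov–Krein representation to the logistic model. We include its derivation.

**Lemma 2.** *Under U1, there is a function $\xi_\gamma:\mathbb R\to[0,1]$, unique up to null sets and vanishing outside $[-M|\gamma|,M|\gamma|]$, such that*

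$$L_\gamma(u)=u+\log Ee^{\gamma^{\top}U}-\int\sigma(u+s)\,\xi_\gamma(s)\,ds. \tag{6}$$

*It satisfies $\xi_{-\gamma}(s)=\xi_\gamma(-s)$. Its moments $\nu_j(\gamma)=\int s^j\xi_\gamma(s)\,ds$ are analytic near $\gamma=0$, and*

$$\nu_j(\gamma)=B_{j+2}(\gamma)+O(|\gamma|^{j+3}). \tag{7}$$

*Proof.* Let $\Lambda=e^{\gamma^{\top}U}$, and define

$$G_0(z)=E\frac1{z-\Lambda},\qquad G_1(z)=E\frac{\Lambda}{z-\Lambda}=zG_0(z)-1.$$

First suppose that $\Lambda$ takes finitely many values. On the $i$th gap between consecutive values, both functions decrease from $+\infty$ to $-\infty$. Let $P_i$ and $R_i$ be the zeros of $G_0$ and $G_1$ in that gap. Since $G_1(P_i)=-1$, we have $R_i<P_i$. Counting degrees shows that there are no other zeros, so

$$G_1(z)/G_0(z)=E\Lambda\prod_i\frac{z-R_i}{z-P_i}.$$

Let $\xi_\gamma$ be the indicator of the disjoint union of the intervals $[\log R_i,\log P_i]$. Then

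$$G_1(z)=G_0(z)\,E\Lambda\,\exp\int\frac{e^s}{z-e^s}\,\xi_\gamma(s)\,ds,\qquad z\in\mathbb C\setminus[e^{-M|\gamma|},e^{M|\gamma|}]. \tag{8}$$

For general $\Lambda$, approximate it uniformly by finitely valued variables in the same interval. A weak-$*$ subsequential limit of the indicators again satisfies (8).

At $z=-e^{-u}$ we have $e^{L_\gamma(u)}=e^uG_1(z)/G_0(z)$, so (8) gives (6). Conversely, (6) determines the Stieltjes transform in (8) on the negative axis, and hence determines $\xi_\gamma$. The reflection property follows from this uniqueness and the identity $L_{-\gamma}(u)=-L_\gamma(-u)$. The additive constants in the two representations agree by letting $u\to-\infty$.

For analyticity, take $z=e^\zeta$ with $|\zeta|=1$, and put

$$F(\zeta,\gamma)=\int\frac{\xi_\gamma(s)}{e^{\zeta-s}-1}\,ds.$$

For small $\gamma$, $F$ is uniformly small. By (8), it is then the principal logarithm of $G_1/(G_0E\Lambda)$. This logarithm is holomorphic in $\gamma$ near $0$, uniformly over $|\zeta|=1$. The residue theorem gives $\nu_j(\gamma)=(2\pi i)^{-1}\oint\zeta^jF(\zeta,\gamma)\,d\zeta$, so $\nu_j$ is analytic.

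Finally, fix a unit vector $e$ and a real $x>M$. Put $\gamma=\rho e$ and $z=\exp(\rho x)$, and let $\rho\downarrow0$. Then $E\Lambda=1+O(\rho^2)$ and

$$\frac{G_1(z)}{G_0(z)}=z-\frac1{G_0(z)}=1+\rho S(x)+O(\rho^2),\qquad S(x)=x-\frac1{E(x-e^{\top}U)^{-1}}.$$

Take logarithms in (8) and substitute $s=\rho y$. This gives

$$\int_{-M}^M\frac{\rho^{-1}\xi_{\rho e}(\rho y)}{x-y}\,dy\longrightarrow S(x).$$

For large $x$, the definition of $B_j$ gives $S(x)=\sum_{j\ge0}B_{j+2}(e)x^{-j-1}$. For positive measures on a fixed compact interval, convergence of Stieltjes transforms implies convergence of moments. Hence $\rho^{-j-2}\nu_j(\rho e)\to B_{j+2}(e)$ for every $e$. Together with analyticity, this proves (7). ∎

### A2. Proof of Theorem 1

Put $x=e^{a_0+bt}$ and $A_g=1-w+we^g$. Averaging over $Z$ gives

$$P(Y=0\mid T=t)=\frac{1-w}{1+x}+\frac{w}{1+e^gx}. \tag{9}$$

The population odds of $Y=1$ are therefore

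$$O_g(x)=\frac{x(A_g+e^gx)}{1+e^gA_{-g}x}.$$

Since $e^rA_g=e^gA_{-g}$,

$$O_{-g}(e^{g+r}x)=\frac{e^{g+r}x(A_{-g}+e^rx)}{1+e^rA_gx}=e^{2r}O_g(x).$$

The table odds are $e^\alpha O_g(x)$, and the distribution of the survey does not involve the parameters. This proves (a) and the exact fit in (b).

For uniqueness, suppose that two coefficient vectors in model (3), with slopes $b\neq0$ and $b'$, give the same odds at seven values of $t$. By monotonicity, $b'$ has the sign of $b$. Cross-multiplying the two odds gives a linear combination of the seven exponentials in $t$ with exponents

$$b,\quad 2b,\quad b',\quad 2b',\quad b+b',\quad 2b+b',\quad b+2b'.$$

By repeated use of Rolle's theorem, such a combination has at most six real zeros unless it vanishes identically. The two odds thus agree for all $t$. Letting $bt\to-\infty$ shows that $b'=b$.

Now (9) is a rational function of $e^{bt}$ with two distinct poles. Its partial fraction expansion is unique and its weights $1-w$ and $w$ differ, so the intercept and the coefficient of $Z$ also agree. The expected log likelihood therefore has a unique maximizer, and uniform convergence gives the stated limit. ∎

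### A3. Proof of Theorem 2

Write $\rho=|\gamma|$ and $\langle x,y\rangle=\sum_k\omega_k\sigma'(v_k)x_ky_k$, with norm $\|\cdot\|$. Functions of vectors are taken coordinatewise. Taylor expansion gives, uniformly for bounded $u$,

$$L_\gamma(u)=u+|\gamma|^2\{\tfrac12-\sigma(u)\}+\mu_3(\gamma)\{\tfrac16-\sigma'(u)\}+O(|\gamma|^4). \tag{10}$$

Let $\ell$ be the vector of true log odds. Maximizing the expected log likelihood is equivalent to minimizing

$$Q(\ell')=\sum_k\omega_k\,\mathrm{KL}\{\mathrm{Bernoulli}(\sigma(\ell_k)),\ \mathrm{Bernoulli}(\sigma(\ell'_k))\}$$

over vectors $\ell'$ of the form (3). The gradient of $Q$ has entries $\omega_k\{\sigma(\ell_k')-\sigma(\ell_k)\}$, and $Q(\ell')$ is comparable to $|\ell'-\ell|^2$ on bounded sets. Let $\ell^\dagger=L_{\gamma^\dagger}(u^\dagger)$ be a minimizer, where $u_k^\dagger=a^\dagger+b^\dagger t_k$, and put $\eta=|\gamma^\dagger|$.

*Step 1: the length of $\gamma^\dagger$.* Comparison with the candidate $(a+\alpha,b,0)$ gives $\ell^\dagger-v=O(\rho^2)$. By (10), $u^\dagger-v=O(\rho^2+\eta^2)$. Let $\Pi$ be the projection onto the orthogonal complement of $1$ and $t$. Then

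$$O(\rho^2)=\Pi\ell^\dagger=-\eta^2\{\Pi\sigma(v)+O(\eta+\rho^2)\}.$$

Lemma 1 gives $\Pi\sigma(v)\ne0$. Hence $\eta=O(\rho)$ if $\rho_0$ is small, and $u^\dagger-v=O(\rho^2)$.

Put $y=\eta^2/\rho^2$. By (10), there are bounded numbers $x_0,x_1$ such that

$$\ell^\dagger-\ell=\rho^2\{\sigma(v-\alpha)-x_0-x_1t-y\sigma(v)\}+O(\rho^3).$$

It follows that

$$2\rho^{-4}Q(\ell^\dagger)=\|\sigma(v-\alpha)-x_0-x_1t-y\sigma(v)\|^2+O(\rho).$$

Every fixed $(x_0,x_1,y)$ with $y\ge0$ corresponds to a point of the search set when $\rho$ is small. The quadratic is strictly convex, so $(x_0,x_1,y)$ converges to its minimizer subject to $y\ge0$. In particular, $y\to\max(\kappa,0)$. If $\kappa>0$, then $\rho^{-2}(\ell^\dagger-\ell)\to f$, the residual vector of the regression that defines $\kappa$.

*Step 2: $\langle f,\sigma'(v)\rangle<0$.* For a set $I$ of four cells, let $D_I(\tau)$ be the determinant with rows $(1,v_k,\sigma(v_k),\psi_\tau(v_k))$, $k\in I$. By Lemma 1(b), it has no zero on $[-\alpha,0]$. By continuity, $D_I(-\alpha)D_I(0)>0$.

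Let $G>0$ be the Gram determinant of $1$, $v$ and $\sigma(v)$. Since $\sigma(v-\alpha)=\sigma(v)-\alpha\psi_{-\alpha}(v)$, the Schur complement and Cauchy–Binet formulas give

$$G\,\langle f,\sigma'(v)\rangle=-\alpha\sum_{|I|=4}D_I(-\alpha)D_I(0)\prod_{k\in I}\omega_k\sigma'(v_k)<0.$$

*Step 3: the direction of $\gamma^\dagger$.* Let $\kappa>0$. Let $e$ minimize $\mu_3$ on the unit sphere, and put $\epsilon=\mu_3(\gamma^\dagger/\eta)-\mu_3(e)\ge0$. By (10), replacing $\gamma^\dagger$ by $\eta e$ changes the fitted log odds by

$$\eta^3\epsilon\{\sigma'(v)-\tfrac16\}+O(\rho^4).$$

Since $\langle f,1\rangle=0$, the resulting change in $Q$ is

$$\rho^5\{\kappa^{3/2}\epsilon\,\langle f,\sigma'(v)\rangle+o(1)\}.$$

This change is nonnegative because $\ell^\dagger$ is a minimizer. Step 2 now forces $\epsilon\to0$. ∎

### A4. Proof of Theorem 3

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Write $\Delta(\theta,\theta')=\max_k|\ell_k(\theta)-\ell_k(\theta')|$. Suppose that $\theta,\theta'\in\Theta$ satisfy

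$$\Delta(\theta,\theta')\le m^{-1/2},\qquad|\pi(\theta)-\pi(\theta')|\le2\delta. \tag{11}$$

The midpoint of the two prevalences is an admissible $\hat\pi$ for both parameters, and the survey has the same distribution under both. Since $\sigma'\le1/4$, the Kullback–Leibler divergence between the two tables is at most $m\Delta^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The triangle inequality shows that the two risks of any estimator sum to at least $\frac34|\gamma-\gamma'|$. Thus (11) implies $\mathcal R\ge\frac38|\gamma-\gamma'|$.

We also use the Borsuk–Ulam theorem: any $d-1$ continuous odd real functions on a centered sphere in $\mathbb R^d$ have a common zero. For $d=1$, there is no condition to satisfy.

*The first term.* Choose $\gamma$ with $|\gamma|=\rho$ at which $\mu_3,\mu_5,\dots,\mu_{2d-1}$ vanish. Since $\mu_1=0$, Taylor's theorem gives

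$$\sup_u\big|E\sigma(u+\gamma^{\top}U)-E\sigma(u-\gamma^{\top}U)\big|\le C\rho^{2d+1}.$$

Take $\theta=(0,0,1,\gamma)$ and $\theta'=(0,a',1,-\gamma)$, where $a'$ makes the two prevalences equal. The derivative $\partial\pi/\partial a$ is bounded below on $\Theta$, so $a'=O(\rho^{2d+1})$ and $\Delta\le C\rho^{2d+1}$. Condition (11) holds for $\rho=c\,m^{-1/(4d+2)}$ with $c$ small.

*The second term.* On a sphere $|\gamma|=\rho$ of small radius, (7) shows that $\nu_0(\gamma)$ is of order $\rho^2$. Put $\bar s=\nu_1(\gamma)/\nu_0(\gamma)$, so that $|\bar s|\le M\rho$. By Lemma 2, the $d-1$ functions

$$\gamma\mapsto\int(s-\bar s)^j\,\xi_\gamma(s)\,ds,\qquad j=3,5,\dots,2d-1,$$

are continuous and odd. Choose a common zero $\gamma$. The corresponding integral for $j=1$ vanishes by the definition of $\bar s$. Take

$$\theta=(0,0,1,\gamma),\qquad\theta'=(\alpha',\,2\bar s,\,1,\,-\gamma),\qquad \alpha'=\log\frac{Ee^{\gamma^{\top}U}}{Ee^{-\gamma^{\top}U}}-2\bar s.$$

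Both points lie in $\Theta$ for small $\rho$. By (6) and the reflection property,

$$\ell_k(\theta')-\ell_k(\theta)=\int\{\sigma(t_k+s)-\sigma(t_k+2\bar s-s)\}\,\xi_\gamma(s)\,ds.$$

The expression in braces is an odd function of $s-\bar s$. Its Taylor terms of orders $1,3,\dots,2d-1$ integrate to zero, and the remainder is $O(\rho^{2d+1})$. Hence

$$\Delta\le C\rho^{2d+1}\nu_0(\gamma)\le C\rho^{2d+3}.$$

Also $|\pi(\theta)-\pi(\theta')|\le C\rho$. Condition (11) therefore holds for $\rho=c\min\{\delta,m^{-1/(4d+6)}\}$. Averaging the two lower bounds proves (4).

*The binary case.* Take the pair in Theorem 1(a) with $\alpha=a_0=0$, $b=1$ and $g=c\delta$. Then $\Delta=0$. Since $|r|\le|g|$, the two parameter vectors and their prevalences differ by $O(g)$. For small $c$, both vectors lie in $\Theta$ after standardizing $Z$, and (11) holds. As $|\gamma-\gamma'|=2g\sqrt{w(1-w)}$, we obtain $\mathcal R\ge c\delta$. The term $m^{-1/6}$ comes from (4). ∎

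### A5. Proof of Theorem 4

We first prove a deterministic stability bound.

**Lemma 3.** *Assume U1 and $K\ge2d+4$, and let $\rho_0$ be sufficiently small. For $\theta,\theta'\in\Theta$, put $\Delta=\Delta(\theta,\theta')$, $h=|a-a'|+|\gamma-\gamma'|$ and $\rho=\max(|\gamma|,|\gamma'|)$, and suppose $\rho>0$.*

*(a) Under U2, $h\le C\{\Delta\rho^{-2d}+|\pi(\theta)-\pi(\theta')|\}$.*

*(b) Under U3, $h+|b-b'|\le C\Delta\rho^{-(2d+2)}$.*

*Proof.* All constants in this proof are uniform over small $\rho_0\le1$, which is chosen last. By symmetry, assume $|\gamma'|=\rho$. Put $\tau=a'-a$ and $u_k=a+bt_k$. By (6) and (7), there is a number $A$, not depending on $k$, such that

$$\begin{aligned}\ell_k(\theta)-\ell_k(\theta')={}&A+(b-b')t_k+\int\sigma(u_k+\tau+s)\,\xi_{\gamma'}(s)\,ds\\&-\int\sigma(u_k+s)\,\xi_\gamma(s)\,ds+O(\rho^2|b-b'|).\end{aligned} \tag{12}$$

*Step 1: distant intercepts.* The difference of the two integrals in (12) is

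$$\{\nu_0(\gamma')-\nu_0(\gamma)\}\sigma(u_k)+\tau\nu_0(\gamma')\psi_\tau(u_k)+O(\rho^3).$$

Since $K\ge6$, Lemma 1(b) shows that the vectors $1,t,\sigma(u),\psi_\tau(u)$ are linearly independent. By compactness, the smallest singular value of the matrix they form is bounded below over all admissible $(a,b,\tau)$. Also $\nu_0(\gamma')\ge\rho^2/2$. Absorbing the last term of (12), we obtain

$$|b-b'|+\rho^2|\tau|\le C_0(\Delta+\rho^3)$$

for some $C_0\ge1$. If $|\tau|\ge2C_0\rho$, then $h\le2|\tau|$ and so $|b-b'|+\rho^2h\le C\Delta$. This implies both (a) and (b). From now on, assume $|\tau|\le2C_0\rho$.

*Step 2: recovering the moments.* Define

$$\Phi_j(\tau,\gamma)=\int(s+\tau)^j\xi_\gamma(s)\,ds,\qquad \Phi_j^0(\tau,\gamma)=\sum_{i=0}^j\binom ji\tau^{j-i}B_{i+2}(\gamma).$$

Taylor's theorem gives

$$\int\sigma(u+\tau+s)\,\xi_\gamma(s)\,ds=\sum_{j=0}^{2d+1}\frac{\sigma^{(j)}(u)}{j!}\Phi_j(\tau,\gamma)+R(u,\tau,\gamma),$$

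where $R=O\{|\gamma|^2(|\tau|+|\gamma|)^{2d+2}\}$. The left side is smooth in $(u,\tau,\gamma)$ by (6), and each $\Phi_j$ is smooth by Lemma 2. Hence $R$ is smooth, and its Taylor polynomial of degree $2d+3$ in $(\tau,\gamma)$ vanishes. Its gradient in $(\tau,\gamma)$ is therefore $O\{(|\tau|+|\gamma|)^{2d+3}\}$, uniformly for bounded $u$. It follows that

$$|R(u_k,\tau,\gamma')-R(u_k,0,\gamma)|\le C\rho^{2d+3}h.$$

Since $K\ge2d+4$, Lemma 1(a) shows that the vectors $1,t,\sigma(u),\dots,\sigma^{(2d+1)}(u)$ are linearly independent. Substituting the expansion into (12) and using compactness as in Step 1 gives

$$|b-b'|+\max_{j\le2d+1}|\Phi_j(\tau,\gamma')-\Phi_j(0,\gamma)|\le C(\Delta+\rho^{2d+3}h). \tag{13}$$

By (7), the gradient of $\Phi_j-\Phi_j^0$ is $O(\rho^{j+2})$ on the segment between $(0,\gamma)$ and $(\tau,\gamma')$. Put $x=(0,\gamma)/\rho$ and $x'=(\tau,\gamma')/\rho$. As $\Phi^0_j$ is homogeneous of degree $j+2$, (13) implies

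$$|\Phi_j^0(x')-\Phi_j^0(x)|\le C(\Delta\rho^{-j-2}+h),\qquad 0\le j\le2d+1. \tag{14}$$

We will use the following fact. Let $\Psi$ be a smooth map and let $S,S'$ be compact sets. Suppose that the derivative of $\Psi$ is one-to-one at each point of $S'$, and that $\Psi(x)\ne\Psi(x')$ for all distinct $x\in S$ and $x'\in S'$. Then

$$|\Psi(x)-\Psi(x')|\ge c|x-x'|,\qquad x\in S,\ x'\in S'. \tag{15}$$

Indeed, a sequence of pairs violating (15) would yield either two distinct points with the same image or a nonzero vector in the kernel of the derivative at a point of $S'$.

*Step 3: proof of (b).* Let $\Psi=(\Phi_0^0,\dots,\Phi^0_{2d+1})$. Evaluate it at $(\tau,\eta e)$, where $\eta>0$ and $|e|=1$, and regard the result as a moment sequence. Its total mass is $\eta^2$. After normalization, its mean is $\tau+\eta\mu_3(e)$ and its $j$th central moment is $\eta^j\chi_j(e)$. Thus

$$\big(\eta,\ \tau+\eta\mu_3(e),\ \chi_2(e),\dots,\chi_{2d+1}(e)\big)$$

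is a smooth function of $\Psi$. Under U3, both $\Psi$ and its derivative are therefore one-to-one on the set $\eta>0$. Points with $\eta=0$ are distinguished from this set by $\Phi_0^0=0$.

The points $x,x'$ are bounded and $x'$ has $\eta=1$, so (15) applies. With (14), it gives

$$h/\rho\le C(\Delta\rho^{-2d-3}+h).$$

For small $\rho_0$, the last term can be absorbed, and $h\le C\Delta\rho^{-2d-2}$. Inequality (13) then gives $|b-b'|\le C\Delta$.

*Step 4: proof of (a).* Moments and Boolean cumulants determine each other polynomially. Under U2, we can therefore apply (15) to the map

$$\gamma\mapsto(B_2(\gamma),\dots,B_{2d+1}(\gamma))=\big(\Phi_j^0(0,\gamma)\big)_{0\le j\le2d-1},$$

with $S$ the unit ball and $S'$ the unit sphere. Replacing $x'$ by $(0,\gamma'/\rho)$ changes each $\Phi_j^0$ by $O(|\tau|/\rho)$. Hence (14) gives

$$|\gamma-\gamma'|\le C(\Delta\rho^{-2d}+|\tau|+\rho h).$$

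Next, $\partial\pi/\partial a$ is bounded below and $\partial\pi/\partial b$ is bounded. By U1, $\nabla_\gamma\pi=O(|\gamma|)$. Together with (13), these facts give

$$|\tau|\le C\{|\pi(\theta)-\pi(\theta')|+\Delta+\rho h\}.$$

Combining the last two inequalities and absorbing $\rho h$ proves (a). ∎

We now prove the theorem. Let $\theta$ be the true parameter, and define

$$\begin{aligned}\epsilon={}&\max_k|\bar y_k-\sigma(\ell_k(\theta))|+\sup_{\theta'\in\Theta}|\pi_n(\theta')-\pi(\theta')|\\&+\sup_{\theta'\in\Theta}\max_k\big|\sigma\{\alpha'+\operatorname{logit}\hat q_k(a',b',\gamma')\}-\sigma(\ell_k(\theta'))\big|.\end{aligned}$$

The functions being averaged are bounded and uniformly Lipschitz in a bounded finite-dimensional parameter. For such a class, the expected uniform error of an average of $j$ independent observations is at most $Cj^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). All the $\hat q_k$ lie in a fixed compact subinterval of $(0,1)$. Conditioning on the cell counts, which are binomial with fixed positive probabilities, we obtain $E_\theta\epsilon\le CN^{-1/2}$.

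Since $J(\hat\theta)\le J(\theta)\le\epsilon$ and the log odds are bounded on $\Theta$,

$$\Delta(\hat\theta,\theta)\le C\epsilon,\qquad|\pi(\hat\theta)-\pi(\theta)|\le2\delta+2\epsilon.$$

Apply Lemma 3 with $\rho=\max(|\gamma|,|\hat\gamma|)$, and note that $|\hat\gamma-\gamma|\le2\rho$. Under U2,

$$|\hat\gamma-\gamma|\le C\min\{\rho,\ \epsilon\rho^{-2d}+\delta\}\le C(\epsilon^{1/(2d+1)}+\delta).$$

Under U3,

$$|\hat\gamma-\gamma|\le C\min\{\rho,\ \epsilon\rho^{-2d-2}\}\le C\epsilon^{1/(2d+3)}.$$

Both final bounds are trivial if $\rho=0$. Jensen's inequality gives the two uniform rates. The bound for fixed $\gamma\neq0$ follows from Lemma 3(b) and $\rho\ge|\gamma|$. Taking the smaller of the two uniform rates and comparing with Theorem 3 proves the statements on sharpness. ∎

### A6. Conditions U2 and U3 are generic

We use a general position argument of Whitney type. Regard $(\mu_3,\dots,\mu_{2d+3})$ as a free point in the vector space $\mathcal H$ of tuples of homogeneous polynomials of these degrees.

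Each of the maps in U2 and U3 has $q\ge2d-1$ coordinates. Each coordinate equals some $\mu_j(e)$ plus a polynomial in the lower $\mu_i(e)$, with a different $j$ for each coordinate, and it has parity $(-1)^j$ in $e$. Exactly $d$ coordinates are odd. The map can fail to be an embedding in three ways.

1. It agrees at two points $e'\neq\pm e$. This imposes $q$ equations, and the pairs have dimension $2d-2$.
2. It agrees at $e$ and $-e$. This imposes $d$ equations, and $e$ has dimension $d-1$.
3. Its derivative vanishes on a unit tangent vector $v$ at $e$. This imposes $q$ equations, and the pairs $(e,v)$ have dimension $2d-3$.

Only the second case occurs when $d=1$.

In each case, the equation indexed by $j$ is a nonzero linear functional of $\mu_j$ plus a function of the lower polynomials. The three functionals are $\mu_j(e)-\mu_j(e')$, $\mu_j(e)$ and $v^{\top}\nabla\mu_j(e)$. Each system is thus triangular and has full rank. Its solutions form a manifold of dimension less than $\dim\mathcal H$, whose projection to $\mathcal H$ has measure zero. Embeddings of a compact manifold are stable under small $C^1$ perturbations. Hence U2 and U3 hold on an open set of full measure in $\mathcal H$.

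For distributions on a fixed ball, moments are continuous in total variation, which gives openness. For density, mix a given standardized distribution with a small amount of the uniform distribution on the ball of radius $\sqrt{d+2}$, which is also standardized. Perturb the density of this uniform component by a small polynomial of degree at most $2d+3$ that is orthogonal on the ball to all polynomials of degree at most two. The total mass, mean and covariance are unchanged. Since the Gram matrix of the monomials is invertible, the moments of orders $3,\dots,2d+3$ range over an open subset of $\mathcal H$. That subset contains points satisfying U2 and U3. ∎
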